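# Uniform Approximation of Dot Product Kernels Without Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Maclaurin features approximate a dot product kernel uniformly over a bounded domain. Kar and Karnick (2012) proved this by covering the domain with a net and bounding the gradients of the kernel and its estimator. We give a shorter proof, with a slightly better constant, that uses neither nets nor gradients. It applies Hoeffding's inequality to the Maclaurin coefficients of the error instead of to its values. A separate refinement shows that the number of features need only be logarithmic in the input dimension.

## 1 Introduction

A kernel classifier predicts by comparing a test point with its support vectors, so prediction becomes slower as the training set grows. Random feature maps remove this cost. One draws a map $\mathbf Z:\mathbb R^d\to\mathbb R^D$ with $\langle \mathbf Z(\mathbf x),\mathbf Z(\mathbf y)\rangle\approx K(\mathbf x,\mathbf y)$ and learns a linear classifier in $\mathbb R^D$. Since the same map must serve all future inputs, one wants the error

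$$\mathcal E(\mathbf x,\mathbf y)=\langle \mathbf Z(\mathbf x),\mathbf Z(\mathbf y)\rangle-K(\mathbf x,\mathbf y)$$

to be small on the whole domain at once.

For a single pair of points this is a routine concentration bound. The work lies in passing to all pairs, which is usually done geometrically: one controls the error on a finite net and shows that it varies slowly in between. For dot product kernels, however, the error is a power series, and its coefficients are centered averages of bounded random variables. These coefficients do not depend on $\mathbf x$ or $\mathbf y$. Once they are small, the triangle inequality makes the error small everywhere.

## 2 Related Work

Rahimi and Recht (2007) introduced random features for translation invariant kernels and analyzed them with a net. Kar and Karnick (2012) constructed features for kernels $K(\mathbf x,\mathbf y)=f(\langle\mathbf x,\mathbf y\rangle)$, which we recall in Algorithm 1. Their main result (Theorem 12 of their paper) states that, on a compact subset $\Omega$ of the $\ell_1$ ball of radius $R$,

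$$\mathbb P\Big[\sup_{\mathbf x,\mathbf y\in\Omega}|\mathcal E(\mathbf x,\mathbf y)|>\epsilon\Big]\le 2\Big(\frac{32RL}{\epsilon}\Big)^{2d}\exp\Big(-\frac{D\epsilon^2}{8C_\Omega^2}\Big).\tag{1}$$

Here $p$ is a parameter of the algorithm, and

$$C_\Omega=pf(pR^2),\qquad L=Rf'(R^2)+p^2R\sqrt d\,f'(pR^2).$$

It follows that on the order of $dC_\Omega^2\epsilon^{-2}\log(RL/\epsilon\delta)$ features give accuracy $\epsilon$ with confidence $1-\delta$. Their proof combines Hoeffding's inequality with a covering number estimate, two gradient bounds and a Lipschitz interpolation lemma. It is the only proof of (1) that we know of.

For Fourier features, Sutherland and Schneider (2015) tightened the net argument, and Sriperumbudur and Szabó (2015) obtained optimal rates using empirical process theory. For product features of a fixed degree, Hamid et al. (2014) and Meister et al. (2019) gave better bounds on finite sets of inputs. Wacker et al. (2024) derived exact variances, and they also spell out the expansion of a feature into products of signs that we use below.

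The closest precedent for our argument concerns the linear kernel. If $A^\top A$ is entrywise close to the identity, then $A$ preserves all inner products on the $\ell_1$ ball. Nelson et al. (2012) use such incoherent matrices to estimate inner products from $O(\epsilon^{-2}\log d)$ measurements. We carry this principle over to power series by Cauchy's classical method of majorants. Truncated series have been used to *construct* feature maps, for instance by Cotter et al. (2011) and by Kar and Karnick (2012, Section 4.2). We truncate only in the analysis and leave the feature map unchanged.

### 2.1 Our Contribution

We prove (1), with 8 in place of 32, from Hoeffding's inequality and one lemma whose proof amounts to multiplying out a product (Theorem 3). The factor in front of the exponential becomes a count of monomials. Section 5, which is not needed for that proof, replaces this factor by $3d^2$. We do not treat Kar and Karnick's separate result on compositional kernels.

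We write $\mathcal B_1(\mathbf 0,R)=\{\mathbf x\in\mathbb R^d:\|\mathbf x\|_1\le R\}$ and $[d]=\{1,\dots,d\}$. The set $\mathcal M_n$ consists of the monomials in $x_1,\dots,x_d,y_1,\dots,y_d$ that have degree $n$ in $\mathbf x$ and degree $n$ in $\mathbf y$. Logarithms are natural.

## 3 Dot Product Kernels

Throughout, $\Omega\subseteq\mathcal B_1(\mathbf 0,R)$ is compact and $K(\mathbf x,\mathbf y)=f(\langle \mathbf x,\mathbf y\rangle)$, where

$$f(z)=\sum_{n\ge0}a_nz^n,\qquad a_n\ge0.$$

This is the class of kernels for which Algorithm 1 is defined. It arises from Schoenberg's (1942) characterization of positive definiteness, which we shall not need.

Put $w_n=a_np^{n+1}$ and $b_n=w_nR^{2n}$. The constants $C_\Omega$ and $L$ enter our argument only through

$$\sum_{n\ge0}b_n=C_\Omega,\qquad \sum_{n\ge0}nb_n=p^2R^2f'(pR^2)\le RL.\tag{2}$$

We assume that both sums are finite and that $f\not\equiv0$, as otherwise there is nothing to prove.

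## 4 Random Feature Maps

> **Algorithm 1** Random Maclaurin features (Kar and Karnick, 2012)
>
> 1. Draw a degree $N\ge0$ with $\mathbb P[N=n]=p^{-(n+1)}$.
> 2. Draw $\boldsymbol\omega_1,\dots,\boldsymbol\omega_N$ independently and uniformly from $\{-1,1\}^d$.
> 3. Set $Z(\mathbf x)=\sqrt{w_N}\prod_{l=1}^N\boldsymbol\omega_l^\top\mathbf x$.
> 4. Return $\mathbf Z=D^{-1/2}(Z_1,\dots,Z_D)$, where the $Z_i$ are independent copies of $Z$.

The probabilities in step 1 sum to one precisely when $p=2$, the value Kar and Karnick recommend. For $p>2$ we set $Z\equiv0$ with the leftover probability. Section 4.2 covers the renormalized distribution for every $p>1$.

We use one external result.

**Fact 1** (Hoeffding, 1963). *Let $\bar X$ be the average of $D$ independent copies of a random variable $X$ with $|X|\le B$. Then $\mathbb P[\,|\bar X-\mathbb EX|>tB\,]\le2e^{-Dt^2/2}$ for all $t>0$.*

We shall apply it to the coefficients of the random polynomial $Z(\mathbf x)Z(\mathbf y)$, all of whose monomials lie in $\mathcal M_N$. For $m\in\mathcal M_n$, let $c_m$ be the coefficient of $m$ in $Z(\mathbf x)Z(\mathbf y)$, and let $B_m$ be its coefficient in the fixed polynomial

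$$w_n(x_1+\dots+x_d)^n(y_1+\dots+y_d)^n.\tag{3}$$

**Lemma 2.** *For all $n\ge0$ and $m\in\mathcal M_n$ we have $|c_m|\le B_m$. Moreover, for all $\mathbf x,\mathbf y\in\Omega$,*

$$\sum_{m\in\mathcal M_n}B_m\,|m(\mathbf x,\mathbf y)|\le b_n,\qquad \sum_{m\in\mathcal M_n}\mathbb E[c_m]\,m(\mathbf x,\mathbf y)=a_n\langle\mathbf x,\mathbf y\rangle^n.$$

*Proof.* The coefficient $c_m$ vanishes unless $N=n$. In that case, multiplying out $w_n\prod_{l=1}^n(\boldsymbol\omega_l^\top\mathbf x)(\boldsymbol\omega_l^\top\mathbf y)$ gives the same terms as multiplying out (3), up to sign. Hence $|c_m|\le B_m$.

The first sum is (3) evaluated at the absolute values of the coordinates, which is $w_n\|\mathbf x\|_1^n\|\mathbf y\|_1^n\le b_n$. The second sum equals $\mathbb P[N=n]\,w_n\big(\mathbf x^\top\mathbb E[\boldsymbol\omega\boldsymbol\omega^\top]\mathbf y\big)^n$ by independence. Here $\mathbb P[N=n]\,w_n=a_n$, and $\mathbb E[\boldsymbol\omega\boldsymbol\omega^\top]$ is the identity matrix. □

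### 4.1 Uniform Approximation

Let $\Delta_m$ be the average of $c_m$ over the $D$ features, minus $\mathbb E[c_m]$. By Lemma 2 we always have $|\Delta_m|\le2B_m$, and on $\Omega\times\Omega$ the error is the absolutely convergent series

$$\mathcal E(\mathbf x,\mathbf y)=\sum_{n\ge0}\ \sum_{m\in\mathcal M_n}\Delta_m\,m(\mathbf x,\mathbf y).\tag{4}$$

Let $k$ be the least positive integer with $k\ge4RL/\epsilon$, so that $k\le\max\{1,8RL/\epsilon\}$. A monomial in $\mathcal M_0\cup\dots\cup\mathcal M_{k-1}$ has all its $2d$ exponents in $\{0,\dots,k-1\}$, so there are at most $k^{2d}$ such monomials. By Fact 1 and a union bound, all of them satisfy

$$|\Delta_m|\le\frac{\epsilon}{2C_\Omega}B_m,$$

except with probability at most $2k^{2d}\exp(-D\epsilon^2/8C_\Omega^2)$. When they do, (4), Lemma 2 and (2) give, for all $\mathbf x,\mathbf y\in\Omega$,

$$|\mathcal E(\mathbf x,\mathbf y)|\ \le\ \frac{\epsilon}{2C_\Omega}\sum_{n<k}b_n+2\sum_{n\ge k}b_n\ \le\ \frac\epsilon2+\frac2k\sum_{n\ge0}nb_n\ \le\ \frac\epsilon2+\frac{2RL}{k}\ \le\ \epsilon.$$

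This proves the tail bound below, and the bound on $D$ follows by substitution.

**Theorem 3.** *Let $K$ and $\Omega$ be as in Section 3, let $\epsilon>0$, and put $A=\max\{1,8RL/\epsilon\}$. The feature map of Algorithm 1 satisfies*

$$\mathbb P\Big[\sup_{\mathbf x,\mathbf y\in\Omega}\big|\langle \mathbf Z(\mathbf x),\mathbf Z(\mathbf y)\rangle-K(\mathbf x,\mathbf y)\big|>\epsilon\Big]\le2A^{2d}\exp\Big(-\frac{D\epsilon^2}{8C_\Omega^2}\Big).$$

*In particular, for $\delta\in(0,1)$, the supremum is at most $\epsilon$ with probability greater than $1-\delta$ whenever*

$$D\ge\frac{16\,d\,C_\Omega^2}{\epsilon^2}\log\frac{2A}{\delta}.$$

Theorem 3 implies (1) for every $\epsilon\le32RL$. This range is implicit in the original statement, where $(32RL/\epsilon)^d$ bounds the size of a nonempty net. For larger $\epsilon$, Theorem 3 gives (1) with the ratio $32RL/\epsilon$ replaced by 1.

Some such correction is necessary. Take $p=2$, $D=R=1$, $\Omega=\{\mathbf 0\}$, $\epsilon=1/2$ and $f(z)=1+\eta z$. Then $Z(\mathbf 0)^2\in\{0,2\}$, so the error always has absolute value 1, while the right side of (1) tends to zero as $\eta\downarrow0$.

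### 4.2 Other Degree Distributions

Apart from the evaluation of the sums in (2), the proof used the law of $N$ only through the identity $\mathbb P[N=n]\,w_n=a_n$. It therefore applies to any distribution $\mathbb P[N=n]=q_n>0$ with the unbiased weights $w_n=a_n/q_n$. One replaces $C_\Omega$ by $\sum_nb_n$ and $RL$ by any upper bound on $\sum_nnb_n$. In particular, for $q_n=(p-1)p^{-(n+1)}$ with any $p>1$, Theorem 3 holds with $C_\Omega$ and $L$ divided by $p-1$.

## 5 Improving the Dependence on the Dimension

We return to Algorithm 1 with $p\ge2$. Fact 1 ignores that a coefficient of high degree is usually zero. Taking this into account allows a union bound over all degrees, with no truncation.

The required estimate is a variant of the inequality of Kearns and Saul (1998); see also Berend and Kontorovich (2013). Cohen and Kontorovich (2023) study the underlying phenomenon, namely that infinitely many averages concentrate simultaneously when the events they count become rare quickly enough. We prove the form we need.

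**Lemma 4.** *Let $\bar X$ be the average of $D$ independent copies of $X$, where $|X|\le1$ and $\mathbb EX^2\le2^{-s}$ for some $s>0$. Then $\mathbb P[\,|\bar X-\mathbb EX|>t\,]\le2e^{-sDt^2/4}$ for $0<t\le1$.*

*Proof.* Put $\lambda=st/2\le s/2$. The inequality $e^z\ge ez$ gives

$$2^se^{-s/2}\ge e\big(\log2-\tfrac12\big)s\ge s/2.$$

Together with $e^z\le1+z+\frac12z^2e^{|z|}$, this yields

$$\mathbb Ee^{\lambda X}\le1+\lambda\,\mathbb EX+\tfrac12\lambda^2\,2^{-s}e^{s/2}\le\exp\big(\lambda\,\mathbb EX+\lambda^2/s\big).$$

By independence and Markov's inequality, $\mathbb P[\bar X-\mathbb EX>t]\le e^{D(\lambda^2/s-\lambda t)}=e^{-sDt^2/4}$. The same bound holds for $-X$. □

For tuples $I=(i_1,\dots,i_n)$ and $J=(j_1,\dots,j_n)$ in $[d]^n$, let

$$X_{IJ}=\prod_{l=1}^n\omega_{l,i_l}\,\omega_{l,j_l}\quad\text{if }N=n,\qquad X_{IJ}=0\quad\text{otherwise}.$$

For $n=0$ there is a single pair of empty tuples, and the product is 1. Let $\Delta_{IJ}$ be the average of $X_{IJ}$ over the $D$ features, minus its mean.

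The coefficient $c_m$ is $w_n$ times the sum of $X_{IJ}$ over the pairs with $\prod_lx_{i_l}y_{j_l}=m$, and $B_m$ is $w_n$ times the number of these pairs. Put $t=\epsilon/C_\Omega$. If $|\Delta_{IJ}|\le t$ for all pairs of all lengths, then $|\Delta_m|\le tB_m$ for every $m$. By (4), Lemma 2 and (2), we then have $|\mathcal E|\le\epsilon$ on $\Omega\times\Omega$.

Each $X_{IJ}$ takes values in $\{0,1\}$ if $I=J$ and has mean zero otherwise. Hence $|\Delta_{IJ}|\le1$, and we may assume $t\le1$. Since $\mathbb EX_{IJ}^2=\mathbb P[N=n]\le2^{-(n+1)}$, Lemma 4 applies with $s=n+1$. Write $u=e^{-Dt^2/4}$. If $d^2u\le1/3$, then

$$\mathbb P\big[\text{some }|\Delta_{IJ}|>t\big]\le\sum_{n\ge0}2d^{2n}u^{n+1}=\frac{2u}{1-d^2u}\le3u.$$

Otherwise $3d^2u>1$. In both cases the probability is at most $3d^2u$, which proves the following.

**Theorem 5.** *Let $K$ and $\Omega$ be as in Section 3, and let $p\ge2$. For every $\epsilon>0$, the feature map of Algorithm 1 satisfies*

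$$\mathbb P\Big[\sup_{\mathbf x,\mathbf y\in\Omega}|\mathcal E(\mathbf x,\mathbf y)|>\epsilon\Big]\le3d^2\exp\Big(-\frac{D\epsilon^2}{4C_\Omega^2}\Big).$$

*Thus $D\ge4C_\Omega^2\epsilon^{-2}\log(3d^2/\delta)$ features give accuracy $\epsilon$ with probability at least $1-\delta$.*

The constant $L$ has disappeared, and for a fixed $\ell_1$ radius the dimension enters only through its logarithm. This logarithm cannot be removed. Take $f(z)=z$, $p=2$ and $\Omega=\{\mathbf e_1,\dots,\mathbf e_d\}$, so that $C_\Omega=4$ with $R=1$. For any outcome of the algorithm, the vectors $\mathbf Z(\mathbf e_i)$ differ only in the signs of their $D$ coordinates. If $D<\log_2d$, two of them coincide. The kernel values 1 and 0 then receive the same estimate, so the error is at least $1/2$.
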